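# On the sharp convergence rates of a class of inertial dynamical systems with time scaling and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the system $\ddot x+\frac{\alpha}{t}\dot x+\beta(t)(\nabla\Phi(x)+\varepsilon(t)x)=0$, where $\Phi$ is a smooth convex function on a Hilbert space. Under a growth condition on $\beta$ and the assumption $\int t\beta\varepsilon\,dt<+\infty$, Xu and Wen proved that the objective gap is $o(1/(t^2\beta))$ and is integrable against $t\beta\,dt$. We obtain a rate for every nonincreasing $\varepsilon$ tending to zero, and give a necessary and sufficient condition for each of their two estimates. We also treat the limiting case of the growth condition, where an iterated logarithm appears. In particular, for $\alpha=3$, $\beta=1$ and $\varepsilon=c/t^2$, we improve the known rate $o(\ln t/t^2)$ to $o(\ln\ln t/t^2)$ and prove that the new rate is optimal.

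**Keywords** Convex optimization · Inertial gradient system · Tikhonov regularization · Time scaling · Optimal rate

## 1 Introduction

Second order differential equations are a standard model for accelerated methods in convex optimization. Su, Boyd and Candès [11] associated Nesterov's method with

$$\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)=0, \tag{1.1}$$

and proved that $\Phi(x(t))-\min\Phi=O(1/t^2)$ for $\alpha\ge3$. For $\alpha>3$ the trajectories converge weakly [1] and the rate is $o(1/t^2)$ [9].

To select the minimizer of least norm, Attouch, Chbani and Riahi [2] considered

$$\ddot x+\frac{\alpha}{t}\dot x+\nabla\Phi(x)+\varepsilon(t)x=0. \tag{1.2}$$

They recovered the rates of (1.1) when $\int t\varepsilon(t)\,dt<+\infty$. Xu and Wen [13] combined (1.2) with the time scaling of [3], which leads to

$$\begin{cases}\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta(t)\big(\nabla\Phi(x(t))+\varepsilon(t)x(t)\big)=0,\\ x(t_0)=u_0,\quad \dot x(t_0)=v_0.\end{cases} \tag{1.3}$$

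Their main rate theorem [13, Theorem 4.1] assumes $\int_{t_0}^{+\infty}t\beta\varepsilon\,dt<+\infty$ and

$$t\dot\beta(t)\le(\alpha-3-b)\beta(t)\quad\text{for some } b>0. \tag{1.4}$$

It gives

$$\Phi(x(t))-\min\Phi=o\Big(\frac1{t^2\beta(t)}\Big), \tag{1.5}$$

$$\int_{t_0}^{+\infty}t\beta(t)\big(\Phi(x(t))-\min\Phi\big)\,dt<+\infty. \tag{1.6}$$

Later work has gone beyond the integrable regime. For (1.2) with $\varepsilon=c/t^2$ and $\alpha>3$, Attouch and László [4] obtained the rate $O(1/t^2)$. The rate $o(1/t^2)$, together with strong convergence, was proved by Li and Xiao [8] in finite dimension, by Li, He and Xiao [7] in Hilbert spaces, and by Shehu [10] for a forward–backward algorithm. For $\alpha=3$, the best bound we know is $o(\ln t/t^2)$ [7, Theorem 3.3].

This leaves two questions. For exactly which parameters do (1.5) and (1.6) hold? And what is the true rate in the limiting case $b=0$, which contains Nesterov's damping $3/t$? As far as we know, (1.6) has not been established even for $\beta=1$, $\alpha>3$ and $\varepsilon=c/t^2$.

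Our standing assumptions are

$$H_1\ \begin{cases}\Phi:\mathcal H\to\mathbb R\text{ is convex, }\nabla\Phi\text{ is Lipschitz continuous, }\arg\min\Phi\ne\emptyset;\\ \alpha>1,\ t_0>0,\text{ and }\beta\text{ is positive and of class }C^1;\\ \varepsilon\text{ is nonnegative, nonincreasing, of class }C^1,\text{ and }\varepsilon(t)\to0.\end{cases}$$

Given $\alpha,\beta,\varepsilon$, we call an estimate *universal* if it holds for every real Hilbert space $\mathcal H$, every $\Phi$ as in $H_1$ and all initial data. We call a universal rate $o(R(t))$ *optimal* if, for every positive function $\vartheta(t)\to0$, some such $\Phi$ and some solution satisfy

$$\limsup_{t\to\infty}\frac{\Phi(x(t))-\min\Phi}{\vartheta(t)R(t)}=+\infty.$$

We prove the following results.

- Under (1.4), the rate (1.5) is universal **if and only if** $t^2\beta(t)\varepsilon(t)$ is bounded. When this quantity is unbounded, we find the optimal rate.
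- Under (1.4), the estimate (1.6) is universal **if and only if** $\varepsilon(t)\int_{t_0}^t\tau\beta(\tau)\,d\tau$ is bounded.
- If $t\dot\beta=(\alpha-3)\beta$ and $t^2\beta\varepsilon$ is a nonincreasing Lipschitz function of $\ln t$, the rate $O(1/(t^2\beta))$ is universal **if and only if** $t^2\beta(t)\varepsilon(t)\ln\ln t$ is bounded at infinity. Otherwise we again find the optimal rate. For $\alpha=3$, $\beta=1$ and $\varepsilon=c/t^2$, it is $o(\ln\ln t/t^2)$.

Section 2 collects preliminary facts. Section 3 recalls well-posedness and proves an energy estimate. The main theorems are in Sect. 4, and Sect. 5 applies them to explicit parameters.

## 2 Notation and preliminaries

We normalize $\min\Phi=0$ and write $p$ for the minimizer of least norm. The letters $c,C$ in proofs denote positive constants that may change from line to line. For $\ell>0$, set

$$V(\ell)=\min_{u\in\mathcal H}\Big\{\ell\Phi(u)+\frac12\|u\|^2\Big\},$$

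and let $p_\ell$ be the minimizer. It is classical that $\|p_\ell\|\le\|p\|$ and $p_\ell\to p$ as $\ell\to\infty$; see [13, Sect. 4.2]. Since $\frac12\|p_\ell\|^2\le V(\ell)\le\frac12\|p\|^2$, we have $V(\ell)\to\frac12\|p\|^2$. By strong convexity,

$$R_\ell(u):=\ell\Phi(u)+\frac12\|u\|^2-V(\ell)\ge\frac12\|u-p_\ell\|^2. \tag{2.1}$$

The next lemma is known. A discrete form of its inequality is [10, Lemma 2.2].

**Lemma 2.1** *The curve $\ell\mapsto p_\ell$ is locally Lipschitz, and $\ell\|\frac{dp_\ell}{d\ell}\|^2\le\langle p_\ell,\frac{dp_\ell}{d\ell}\rangle$ almost everywhere. Moreover, $V$ is of class $C^1$, and $V'(\ell)=\Phi(p_\ell)$ is nonincreasing.*

**Proof** Since $\nabla\Phi(p_\ell)=-p_\ell/\ell$, the monotonicity of $\nabla\Phi$ gives

$$\|p_h-p_\ell\|^2\le\frac{h-\ell}{\ell}\langle p_\ell,p_h-p_\ell\rangle.$$

The first two claims follow. The function $V$ is concave and has the continuous supergradient $\Phi(p_\ell)$, which gives the rest. ∎

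We will compare the trajectory with an average of the *future* points of this curve. Comparison points formed by successive averaging also occur in the last-iterate analysis of subgradient methods [14].

**Lemma 2.2** *Let $n\ge0$ and $\ell>0$ be continuous on $[s_0,+\infty)$, with $\ell$ nondecreasing, and put $q(s)=p_{\ell(s)}$. There is a $C^1$ curve $z$ such that*

$$z'=n(z-q),\qquad\|z\|\le\|p\|,\qquad\Phi(z)\le\Phi(q).$$

*Furthermore, $n\|z-q\|^2$ and $n(\|z\|^2-\|q\|^2)$ are nonnegative and integrable.*

**Proof** With the convention $e^{-\infty}=0$, define

$$z(s)=\int_s^\infty n(r)e^{-\int_s^rn}\,q(r)\,dr+e^{-\int_s^\infty n}\,p.$$

Then $z'=n(z-q)$. The point $z(s)$ is an average of $p$ and the points $q(r)$, $r\ge s$. Hence $\|z\|\le\|p\|$, and Jensen's inequality with Lemma 2.1 gives $\Phi(z)\le\Phi(q)$. By (2.1), it follows that $\|z-q\|^2\le\|z\|^2-\|q\|^2$. It remains to integrate

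$$(\|z\|^2)'=n\big(\|z\|^2-\|q\|^2+\|z-q\|^2\big).\qquad∎$$

One of our lower bounds prescribes a trajectory first and then interpolates a convex function along it, as in performance estimation [12]. We use the following extension theorem.

**Lemma 2.3** ([5, 6]) *Let $X$ be any subset of a Hilbert space $\mathcal H$. Suppose that $f:X\to\mathbb R$ and $g:X\to\mathcal H$ satisfy*

$$f(u)-f(v)-\langle g(v),u-v\rangle\ge\frac12\|g(u)-g(v)\|^2\qquad(u,v\in X).$$

*Then there is a convex function $\Phi:\mathcal H\to\mathbb R$ with Lipschitz gradient such that $\Phi=f$ and $\nabla\Phi=g$ on $X$.*

## 3 Existence of the solution of (1.3) and an energy estimate

Under $H_1$, system (1.3) has a unique global $C^2$ solution [13, Theorem 3.1]. Our upper bounds use the Lipschitz continuity of $\nabla\Phi$ only through this fact. We state them for

$$W(t)=\Phi(x(t))-\min\Phi+\frac{\|\dot x(t)\|^2}{2\beta(t)}.$$

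All proofs are written in the variable $s=\ln t$, with $s_0=\ln t_0$. Scalar functions of $t$ keep their names when regarded as functions of $s$, and a prime on a function of time denotes $d/ds$. Put

$$y(s)=x(t),\qquad\gamma=\alpha-1,\qquad B=t^2\beta,\qquad k=B\varepsilon.$$

Then $BW=B\Phi(y)+\frac12\|y'\|^2$, and (1.3) becomes

$$y''+\gamma y'+B\nabla\Phi(y)+ky=0. \tag{3.1}$$

Rates will be measured by a positive, locally Lipschitz function $\Lambda$ such that

$$H_2\ \begin{cases}t\dot\Lambda\le\rho\Lambda\text{ almost everywhere, for some }\rho\in(0,\alpha-1);\\ m:=\Lambda/(t^2\beta)\text{ is nonincreasing};\\ n:=\varepsilon\Lambda\text{ is bounded}.\end{cases}$$

After multiplying $\Lambda$ by a constant, we may assume $m,n\le1$. Note that $n'\le\rho n$.

On an interval $[s_1,+\infty)$, let $\ell$ be a positive nondecreasing $C^1$ function with $\chi:=1-\ell\varepsilon\ge\frac12$. Let $z$ be a $C^1$ curve with $z'=n\zeta$, where $\zeta$ is continuous. With $\lambda=(\rho+\gamma)/2$, define

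$$\begin{aligned}
U(s,u)&=\Lambda\Phi(u)+n\Big(\frac12\|u\|^2-V(\ell)\Big)=\chi\Lambda\Phi(u)+nR_\ell(u),\\
G&=\frac12\|y'+\lambda(y-z)\|^2+\frac{\lambda(\gamma-\lambda)}2\|y-z\|^2,\\
E&=\frac{mG+U(s,y)}{\chi},\qquad D=m\|y'\|^2+n\|y-z\|^2+U(s,y).
\end{aligned}$$

The quadratic form $G$ comes from [1], and is bounded above and below by positive multiples of $\|y'\|^2+\|y-z\|^2$. By (2.1), $U\ge0$. The factor $1/\chi$ will absorb the terms containing $\varepsilon'$, so that no bound on $\varepsilon'$ is needed.

**Lemma 3.1** *Assume $H_1$ and $H_2$. There are $\delta,C>0$, depending only on $\gamma$ and $\rho$, such that $nE\le CD$ and, almost everywhere,*

$$E'\le-\delta D+2\ell'\varepsilon E+C\big(U(s,z)+n\|\zeta\|^2\big). \tag{3.2}$$

**Proof** The first claim follows from $m,n\le1$ and $\chi\ge\frac12$. Equation (3.1) reads $m(y''+\gamma y')=-\nabla U(s,y)$. Therefore

$$mG'=-(\gamma-\lambda)m\|y'\|^2-\langle\nabla U(s,y),y'+\lambda(y-z)\rangle-\lambda mn\langle\zeta,y'+\gamma(y-z)\rangle.$$

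By Young's inequality, the last term is at most

$$\frac{\gamma-\lambda}2m\|y'\|^2+\frac\lambda4n\|y-z\|^2+Cn\|\zeta\|^2.$$

Since $U(s,\cdot)-\frac n2\|\cdot\|^2$ is convex,

$$\langle\nabla U(s,y),y-z\rangle\ge U(s,y)-U(s,z)+\frac n2\|y-z\|^2.$$

Next, $V(\ell(s))$ is nondecreasing and $\Lambda'-n'\ell=\chi\Lambda'-\ell\varepsilon'\Lambda$. Using also $\Lambda\Phi(y)\le E$ and $\varepsilon'\le0$, we get

$$\partial_sU(s,y)\le(\Lambda'-n'\ell)\Phi(y)+n'R_\ell(y)\le\rho U(s,y)-\ell\varepsilon'E.$$

Since $m'\le0$ and $\lambda>\rho$, these relations give

$$(\chi E)'\le-\delta D-\ell\varepsilon'E+C\big(U(s,z)+n\|\zeta\|^2\big).$$

Finally, $-\ell\varepsilon'=\chi'+\ell'\varepsilon$. Cancel $\chi'E$ and divide by $\chi\in[\frac12,1]$ to obtain (3.2). ∎

## 4 Convergence analysis of the trajectory of (1.3)

We begin with a general upper bound. We then distinguish two cases: the strict growth condition (1.4), and its limit $b=0$.

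**Theorem 4.1** *Assume $H_1$ and $H_2$, and let $x$ be a solution of (1.3).*

*(i) $W(t)=o(1/\Lambda(t))$.*

*(ii) If $\varepsilon(t)\int_{t_0}^t\frac{\Lambda(\tau)}\tau d\tau$ is bounded, then $\int_{t_0}^{+\infty}\frac{\Lambda(t)}tW(t)\,dt<+\infty$.*

*(iii) If $\inf(m+n)>0$, then $x$ is bounded. If also $\int_{t_0}^{+\infty}\frac{n(t)}t\,dt=+\infty$, then $x(t)\to p$ strongly.*

**Proof** We first prove (i) and (iii). In Lemma 3.1 take $z=p$, $\zeta=0$, a constant $\ell$, and $s_1$ so large that $\ell\varepsilon\le\frac12$. Then $U(s,p)=\eta_\ell n$, where $\eta_\ell=\frac12\|p\|^2-V(\ell)$. Thus

$$E'\le-\delta D+C\eta_\ell n\le n(C\eta_\ell-cE), \tag{4.1}$$

with constants independent of $\ell$. In particular $E$ is bounded. By (2.1),

$$E\ge c\big(\Lambda W+m\|y-p\|^2+n\|y-p_\ell\|^2\big),$$

which proves the boundedness claim in (iii).

If $\int n\,ds=+\infty$, then (4.1) gives $\limsup E\le C\eta_\ell$. Letting $\ell\to\infty$, we find

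$$\Lambda W+(m+n)\|y-p\|^2\to0.$$

If $\int n\,ds<+\infty$, then (4.1) shows that $D$ is integrable, and hence so is $Q=\Lambda W+\frac n2\|y\|^2$. We conclude as in [9, 13]. By (3.1),

$$Q'=\Big(\frac{m'}2-\gamma m\Big)\|y'\|^2+\Lambda'\Phi(y)+\frac{n'}2\|y\|^2\le\rho Q.$$

So $Q$ has a limit, which must be zero. This proves (i) and (iii).

For (ii), take $\ell(s)=\theta\big(1+\int_{s_0}^s\Lambda\big)$. For small $\theta>0$, the hypothesis gives $\ell\varepsilon\le\frac12$, and Lemma 3.1 gives $2\ell'\varepsilon E=2\theta nE\le\frac\delta2D$. Let $q,z$ be as in Lemma 2.2, so that $\zeta=z-q$. Then $n\|\zeta\|^2$ is integrable. So is $U(s,z)$, because

$$0\le U(s,z)\le\Lambda\Phi(q)+\frac n2\big(\|z\|^2-\|q\|^2\big),\qquad\Lambda\Phi(q)=\frac1\theta\frac d{ds}V(\ell(s)),$$

and $V$ is bounded. Integrating (3.2) gives $\int D\,ds<+\infty$. Since $\Lambda W\le2D$, this proves (ii). ∎

### 4.1 Case $t\dot\beta(t)\le(\alpha-3-b)\beta(t)$

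Define

$$K(t)=\max\Big\{1,\ \max_{t_0\le\tau\le t}\tau^2\beta(\tau)\varepsilon(\tau)\Big\}.$$

**Theorem 4.2** *Assume $H_1$ and (1.4).*

*(i) Every solution of (1.3) satisfies*

$$W(t)=o\Big(\frac{K(t)}{t^2\beta(t)}\Big).$$

*If $K$ is unbounded, this rate is optimal.*

*(ii) The rate (1.5) is universal if and only if*

$$\sup_{t\ge t_0}t^2\beta(t)\varepsilon(t)<+\infty. \tag{4.2}$$

*(iii) The estimate (1.6) is universal if and only if*

$$\sup_{t\ge t_0}\ \varepsilon(t)\int_{t_0}^t\tau\beta(\tau)\,d\tau<+\infty. \tag{4.3}$$

*Under (4.3) we also have $\int_{t_0}^{+\infty}t\|\dot x(t)\|^2dt<+\infty$.*

**Proof** By (1.4), $B'\le\rho B$ for some $\rho\in(0,\gamma)$. Hence $\Lambda=B/K$ satisfies $H_2$, and Theorem 4.1(i) gives the rate in (i) and the sufficiency in (ii). Since $B(s)\le B(s_0)+\rho\int_{s_0}^sB$, condition (4.3) implies (4.2). Under (4.3) we may therefore apply Theorem 4.1(ii) with $\Lambda=B$. This gives both integral estimates in (iii).

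For the lower bounds, take a bounded positive sequence $(\nu_j)$. On the space of square summable sequences, let

$$\Phi(u)=\frac12\sum_{j\ge1}\nu_j(u_j-2^{-j})^2.$$

The solution with zero initial data has coordinates $2^{-j}(1-w_{\nu_j})$, where $w=w_\nu$ solves

$$w''+\gamma w'+(\nu B+k)w=k,\qquad w(s_0)=1,\quad w'(s_0)=0. \tag{4.4}$$

Consequently, for every interval $J$ and every $j$,

$$\int_JB\Phi(y)\,ds\ge\frac{4^{-j}}2\int_J\nu_jBw_{\nu_j}^2\,ds. \tag{4.5}$$

*Suppose first that $k$ is unbounded.* Let $\vartheta\to0$ be positive. Choose $S_j\to\infty$, with $S_j\ge s_0+1$, such that

$$k_j:=k(S_j)=K(S_j)\ge8^j,\qquad\vartheta\le8^{-j}\ \text{ on }J_j=[S_j-1,S_j].$$

Put $\nu_j=\varepsilon(S_j)$. On $J_j$ we have $e^{-\rho}k_j\le\nu_jB\le k\le K\le k_j$. Multiply (4.4) by a translate $\psi$, supported in $J_j$, of a fixed nonnegative smooth bump function. Integration by parts gives

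$$ck_j\le\int\psi k=\int\big(\psi''-\gamma\psi'+(\nu_jB+k)\psi\big)w_{\nu_j}\le Ck_j\int_{J_j}|w_{\nu_j}|.$$

Thus $\int_{J_j}w_{\nu_j}^2\ge c$, and (4.5) yields $\int_{J_j}B\Phi(y)\ge c4^{-j}k_j\ge c2^j$. Both (1.5) and (1.6) therefore fail. Moreover, $B\Phi(y)/(\vartheta K)\ge c2^j$ at some point of $J_j$. This completes (i) and (ii).

*Suppose now that $k\le\bar k$ and that (4.3) fails.* Then $\varepsilon>0$ everywhere. For $i\in\mathbb Z$, consider the bounded, possibly empty, intervals

$$I_i=\{s\ge s_0:2^{-i}<\varepsilon(s)\le2^{1-i}\},\qquad M_i=\int_{I_i}k.$$

If all $M_i$ were at most $C$, then on $I_i$ we would have $\varepsilon\int_{s_0}^sB\le2^{1-i}\sum_{h\le i}C2^h=4C$, which is (4.3). So $\limsup_{i\to+\infty}M_i=+\infty$.

Take $\nu=2^{-i}$ and $w=w_\nu$. On $I_i$ we have $k/2\le\nu B\le k$. We claim that the numbers $\int_{I_i}kw^2$, $i\ge1$, are unbounded. Suppose they are at most $A$, and fix $i$ with $M=M_i$ large. Let $a$ be the left endpoint of $I_i$ and put $v=w'+\gamma w$. By (4.4) and the Cauchy–Schwarz inequality,

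$$\Big|v(s)-v(a)-\int_a^sk\Big|\le2\sqrt{AM}\qquad(s\in I_i).$$

Split $I_i$ into three consecutive intervals, on each of which $k$ has integral $M/3$. If $v(a)\ge-M/2$, then $v\ge M/7$ on the last one. Otherwise $v\le-M/7$ on the first one. Call the selected interval $I$.

At the points of $I$ where $|w|\le1$, the derivative $w'=v-\gamma w$ has a fixed sign and $|w'|\ge M/8$. These points therefore form an interval of length at most $16/M$. It follows that

$$A\ge\int_Ikw^2\ge\frac M3-\frac{16\bar k}M,$$

which is false for large $M$. The claim is proved.

We can now choose $i_j\ge1$ and $\nu_j=2^{-i_j}$ with $\int_{I_{i_j}}\nu_jBw_{\nu_j}^2\ge8^j$. By (4.5), estimate (1.6) fails. ∎

**Remark 4.1** Since $\varepsilon$ is nonincreasing, the assumption $\int t\beta\varepsilon\,dt<+\infty$ of [13] implies (4.3). In terms of the measure $t\beta(t)\,dt$, that assumption places $\varepsilon$ in $L^1$, whereas the exact condition (4.3) places it in weak $L^1$.

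**Remark 4.2** Suppose that (1.4) and (4.3) hold and that $\int t\beta\varepsilon\,dt=+\infty$. Theorem 4.1(iii) with $\Lambda=t^2\beta$ shows that every trajectory satisfies (1.5), (1.6) and $x(t)\to p$ simultaneously. For $\beta=1$ and $\varepsilon=c/t^2$, the first and third properties are due to [7, 8].

### 4.2 Case $t\dot\beta(t)=(\alpha-3)\beta(t)$

Here $\beta$ is a multiple of $t^{\alpha-3}$, and the constant can be absorbed into $\Phi$ and $\varepsilon$. Our statements are asymptotic, so we take $t_0\ge e$. Define

$$\Theta(t)=\max\Big\{1,\ \max_{t_0\le\tau\le t}\tau^2\beta(\tau)\varepsilon(\tau)\ln\ln\tau\Big\}.$$

**Theorem 4.3** *Assume $H_1$, let $\beta(t)=t^{\alpha-3}$, and suppose that $t^2\beta(t)\varepsilon(t)$ is nonincreasing.*

*(i) If $\Theta$ is bounded, every solution of (1.3) satisfies $W(t)=O(1/(t^2\beta(t)))$. If $\Theta$ is unbounded, every solution satisfies*

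$$W(t)=o\Big(\frac{\Theta(t)}{t^2\beta(t)}\Big). \tag{4.6}$$

*(ii) Suppose also that $t\frac d{dt}(t^2\beta\varepsilon)$ is bounded. If $\Theta$ is unbounded, the rate (4.6) is optimal. If $\Theta$ is bounded, some $\Phi$ and some solution satisfy $\liminf_{t\to\infty} t^2\beta(t)(\Phi(x(t))-\min\Phi)>0$.*

*In particular, under the assumptions of (ii), the estimate $\Phi(x(t))-\min\Phi=O(1/(t^2\beta(t)))$ is universal if and only if*

$$\sup_{t\ge t_0}t^2\beta(t)\varepsilon(t)\ln\ln t<+\infty.$$

**Proof of (i)** Now $B=e^{\gamma s}$ and $k'\le0$. Put $q(s)=p_{B(s)}$, and let $z$ be given by Lemma 2.2 with $n=k$. By Lemma 2.1, $\|q'\|^2\le\gamma\langle q,q'\rangle$, so $\|q'\|^2$ is integrable. The function

$$\pi(s):=\frac d{ds}V(B(s))=\gamma B\Phi(q)$$

is nonnegative and integrable as well.

Let $v=y'+\gamma y$, so that $v'=-B\nabla\Phi(y)-ky$, and set

$$H=B\Phi(y)+\frac k2\|y\|^2+\frac12\|v\|^2.$$

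Differentiation and convexity give

$$\frac{H'}\gamma\le B\Phi(y)-\langle B\nabla\Phi(y)+ky,y\rangle\le B\Phi(z)-k\langle y,y-z\rangle+\langle v',z\rangle. \tag{4.7}$$

There is no dissipation of $\|y'\|^2$ here, so we move both derivatives in the last term onto $z$. With

$$Y=\langle v,z\rangle-\langle y-z,z'\rangle-\frac\gamma2\|z\|^2,$$

we have, almost everywhere,

$$\langle v',z\rangle=Y'+\langle y-z,z''-\gamma z'\rangle-\|z'\|^2.$$

Moreover,

$$z''-\gamma z'=k'(z-q)+kZ,\qquad Z:=(k-\gamma)(z-q)-q'.$$

Insert these identities into (4.7), and use

$$\langle y-z,Z\rangle-\langle y,y-z\rangle\le\frac12\big(\|Z\|^2+\|z\|^2-\|y\|^2\big).$$

We obtain

$$\frac{H'}\gamma\le Y'+\Big[\frac\pi\gamma+\frac k2\|Z\|^2+\frac k2\big(\|z\|^2-\|q\|^2\big)\Big]+2\|p\|\,|k'|\,\|y-z\|+\frac k2\big(\|q\|^2-\|y\|^2\big). \tag{4.8}$$

The bracket is integrable by Lemma 2.2 and the boundedness of $k$. So is $|k'|$. For the last term, the definition of $V(B/s^2)$ gives

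$$\frac12\big(\|q\|^2-\|y\|^2\big)\le V(B)-V(B/s^2)+\frac H{s^2}.$$

Fix $s_1\ge\max\{4,2s_0,2\gamma k(s_0)\}$ such that $\frac2\gamma\ln s\le\frac s2$ for $s\ge s_1$. Let $\bar H(S)=\max_{[s_1,S]}H$. Solving $y'+\gamma y=v$ for $y$ shows that $\|y\|$, $\|y'\|$ and $|Y|$ are at most $C(1+\bar H(S)^{1/2})$ on $[s_1,S]$. Integrating (4.8) up to an arbitrary point of this interval, we get

$$\bar H(S)\le C+C\bar H(S)^{1/2}+\frac12\bar H(S)+\gamma\,\mathcal I(S),$$

where

$$\mathcal I(S)=\int_{s_1}^Sk\big(V(B)-V(B/s^2)\big)ds=\int_{s_1}^Sk(s)\int_{s-\frac2\gamma\ln s}^s\pi(r)\,dr\,ds.$$

Hence $B(S)W(S)\le C(1+\bar H(S))\le C(1+\mathcal I(S))$.

In the double integral, $r\le s\le2r$. Therefore $k(s)\le k(r)$ and $s\le r+\frac2\gamma\ln(2r)$. Fubini's theorem gives

$$\mathcal I(S)\le C\int_{s_1/2}^S\pi(r)k(r)\ln r\,dr\le C\int_{s_1/2}^S\pi(r)\Theta(r)\,dr.$$

This is bounded if $\Theta$ is bounded. Otherwise it is $o(\Theta(S))$, by dominated convergence. ∎

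**Proof of (ii)** We construct a trajectory in $\mathcal H=\mathbb R\times L^2(\mathbb R)$. Its first component drifts slowly away from the origin. Its second component is a small bump that travels fast and accumulates energy.

*Step 1: the curve.* Let $S_j\ge1$ be a sequence, to be chosen in Step 5, and put

$$\mu(s)=\sum_{j\ge1}\frac{2^{-j}S_j}{(s+S_j)^2},\qquad d(s)=1+\int_0^s\mu.$$

Then $d$ increases to $2$ and $\mu$ decreases. For $s\ge1$,

$$cs^{-2}\le\mu(s)\le\frac1s,\qquad\mu(2s)\ge\frac{\mu(s)}4,\qquad|\mu^{(i)}(s)|\le\frac{(i+1)!\,\mu(s)}{s^i}.$$

Let $\tilde k(s)=\int k(s+r)\psi(r)\,dr$, where $\psi$ is a smooth probability density supported in $(0,1)$. Then $k(s+1)\le\tilde k(s)\le k(s)$, and each derivative of $\tilde k$ is bounded. With $\kappa=\min\{1,\gamma/2\}$, define

$$P(s)=1+\frac\kappa{16}\int_{s_0}^s\tilde k(r)\mu(r)\ln r\,dr,\qquad\omega=e^{\gamma s/4},\qquad T=\frac{4\omega}\gamma,\qquad A=\frac{\sqrt P}\omega.$$

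Thus $T'=\omega$. Since $P\ge1$ and $P',P'',P'''$ are bounded, we have $P=O(s)$ and $A^{(i)}=O(A)$ for $i\le3$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\|\varphi'\|_{L^2}=1$. Write $\varphi^{(i)}_h=\varphi^{(i)}(\cdot-h)$ for the translates of its derivatives. Set

$$\xi=A\varphi_T,\qquad y=(d,\xi),\qquad N=(N_1,N_2)=y''+\gamma y'+ky.$$

The gradients and values to be interpolated along $y$ are

$$g=-\frac NB,\qquad f(s)=\int_s^\infty\frac{\langle N,y'\rangle}B\,dr.$$

We will show that, for $s_1$ large and all $s,u\ge s_1$,

$$\Delta(s,u):=f(u)-f(s)-\langle g(s),y(u)-y(s)\rangle\ge\frac12\|g(u)-g(s)\|^2. \tag{4.9}$$

*Step 2: estimates along the curve.* Put $\eta=e^{-\gamma s/3}$, so that $A^2=O(\eta)$ and $\eta=o(\mu^2)$. For $1\le i\le3$,

$$\xi^{(i)}=(-1)^iA\omega^i\varphi^{(i)}_T+O(A\omega^{i-1}). \tag{4.10}$$

Also, $\|\xi\|^2=A^2\|\varphi\|^2$ and $\|\xi'\|^2=P+(A')^2\|\varphi\|^2$. Differentiating these two identities and using (4.10), we find

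$$\langle N_2,\xi\rangle=-P+O(\eta),\qquad\langle N_2,\xi'\rangle=\gamma P+\frac{P'}2+O(\eta),\qquad B\|g\|^2=O(\eta). \tag{4.11}$$

For large $s$, the component $N_1=\mu'+\gamma\mu+kd$ satisfies

$$\kappa(k+\mu)\le N_1\le C(k+\mu). \tag{4.12}$$

In particular, the integral defining $f$ converges. For $F=Bf$, an integration by parts gives

$$F(s)=P(s)+\int_0^\infty e^{-\gamma r}\Big(\frac32P'+N_1\mu\Big)(s+r)\,dr+O(\eta).$$

The functions $k$ and $\mu$ are nonincreasing, and $0\le P'(s+r)\le\frac\kappa{16}k(s)\mu(s)(\ln s+r)$. Hence

$$-C\eta\le F-P\le\frac{3\kappa}{32\gamma}k\mu\ln s+C(k+\mu)\mu. \tag{4.13}$$

*Step 3: nearby points.* Suppose that $h=T(u)-T(s)$ satisfies $|h|\le1$. In this step, $o(1)$ is uniform as $s_1\to\infty$. We have $|u-s|=o(1)$, so $A,\omega,B$ vary by factors $1+o(1)$ between $s$ and $u$. Since $\mu\to0$ and $k'$ is bounded, (4.10) gives

$$\frac{dy}{dT}=A\big((0,-\varphi'_T)+o(1)\big),\qquad\frac{dg}{dT}=\frac{A\omega^2}B\big((0,\varphi'''_T)+o(1)\big).$$

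Because $f'=\langle g,y'\rangle$, we have $\Delta(s,u)=\int_s^u\langle g(r)-g(s),y'(r)\rangle\,dr$. With coefficients evaluated at $s$, this yields

$$\begin{aligned}\Delta(s,u)&=\frac PB\Big(-\int_0^h\!\!\int_0^{h_2}\langle\varphi'''_{h_1},\varphi'_{h_2}\rangle\,dh_1dh_2+o(1)h^2\Big)\\&=\frac PB\Big(\frac12\|\varphi'_h-\varphi'\|^2+o(1)h^2\Big)\ge\frac{cPh^2}B.\end{aligned}$$

The last inequality holds because $\|\varphi'_h-\varphi'\|/|h|$ extends to a positive continuous function on $[-1,1]$. On the other hand, $\|g(u)-g(s)\|^2\le CP\omega^2h^2/B^2$. Since $\omega^2/B\to0$, (4.9) follows.

*Step 4: distant points.* If $|T(u)-T(s)|>1$, then $N_2(s)$ and $\xi(u)$ have disjoint supports. By (4.11),

$$B(s)\Delta(s,u)=e^{\gamma(s-u)}F(u)-F(s)+P(s)+N_1(s)\big(d(u)-d(s)\big)+O(\eta(s)).$$

Put $L(s)=\frac\kappa{8\gamma}(k+\mu)\mu\ln s$, which is $O(\ln s/s)$. For $s_1$ large, (4.11) and (4.13) imply

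$$B(s)\big(\Delta(s,u)-\|g(s)\|^2-\|g(u)\|^2\big)\ge\frac12e^{\gamma(s-u)}+N_1(s)\big(d(u)-d(s)\big)-L(s).$$

After enlarging $s_1$, the right side is nonnegative in each of three ranges.

- If $u<s$, then $N_1(s)(d(s)-d(u))\le C\mu(s_1)(s-u)\le\frac14e^{\gamma(s-u)}$, and $L(s)\le\frac14$.
- If $s<u\le s+\frac{\ln s}{2\gamma}$, the middle term is nonnegative, and the first is at least $\frac12s^{-1/2}\ge L(s)$.
- If $u>s+\frac{\ln s}{2\gamma}$, then $d(u)-d(s)\ge\mu(2s)\frac{\ln s}{2\gamma}\ge\frac{\mu(s)\ln s}{8\gamma}$. By (4.12), the middle term is at least $L(s)$.

Thus $\Delta(s,u)\ge\|g(s)\|^2+\|g(u)\|^2$, which completes the proof of (4.9).

*Step 5: conclusion.* The curve $y$ is injective because $d$ is strictly increasing. By (4.9) and Lemma 2.3, there is a convex $\Phi$ with Lipschitz gradient such that $\Phi(y(s))=f(s)$ and $\nabla\Phi(y(s))=g(s)$ for $s\ge s_1$. As $s\to\infty$, we have $y\to(2,0)$, $g\to0$ and $f\to0$. Hence $(2,0)$ minimizes $\Phi$, and $\min\Phi=0$.

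By construction, $y$ solves (3.1) on $[s_1,+\infty)$. Since $\nabla\Phi$ is globally Lipschitz, this solution extends backward to $s_0$. By (4.13),

$$B\Phi(y)=F\ge P-o(1)\ge1-o(1).$$

With any choice of $(S_j)$, this settles the case of bounded $\Theta$.

If $\Theta$ is unbounded and $\vartheta\to0$ is positive, choose $S_j\to\infty$ with $k(S_j)\ln S_j=\Theta(S_j)$ and $\vartheta(S_j)\le4^{-j}$. On $[S_j/2,S_j-1]$ we have $\tilde k\ge k(S_j)$ and $\mu\ge2^{-j}/(4S_j)$. Therefore $P(S_j)\ge c2^{-j}\Theta(S_j)$ for large $j$. Since $F\ge P/2$ eventually,

$$\frac{B(S_j)\Phi(y(S_j))}{\vartheta(S_j)\Theta(S_j)}\ge c2^j\to+\infty.$$

This proves that (4.6) is optimal. The last assertion of the theorem follows from (i) and the choice $\vartheta=1/\Theta$. ∎

**Remark 4.3** Part (ii) also shows that neither (1.5) nor (1.6) remains universal if $b=0$ is allowed in (1.4).

## 5 Examples

### 5.1 Power coefficients

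Let $\beta=t^r$ and $\varepsilon=c/t^a$, with $r>-2$ and $a,c>0$. Suppose that $\sigma=\min\{a,r+2\}<\alpha-1$. Theorem 4.1 with $\Lambda=t^\sigma$ gives

$$W(t)=o(t^{-\sigma}),\qquad\int_{t_0}^{+\infty}t^{\sigma-1}W(t)\,dt<+\infty.$$

In particular, for (1.2) with $\alpha>3$ and $\varepsilon=c/t^2$, both $t(\Phi(x(t))-\min\Phi)$ and $t\|\dot x(t)\|^2$ are integrable. The pointwise rates in [7, 8] do not imply this.

### 5.2 Logarithmic coefficients

Let $\beta=t^{-2}\ln t$ and $\varepsilon=(\ln t)^{-a}$, with $a>0$ and $\ln t_0>1/(\alpha-1)$. Then (1.4) holds. By Theorem 4.2, (1.5) is universal exactly when $a\ge1$, and (1.6) exactly when $a\ge2$. So conditions (4.2) and (4.3) are different. The theorem of Xu and Wen requires $a>2$.

### 5.3 Nesterov's damping

Let $\alpha=3$, $\beta=1$, $t_0\ge3$ and $\varepsilon=c\,t^{-2}(\ln\ln t)^{-a}$, with $a\ge0$ and $c>0$. The integrability condition of [2] fails for every $a$. Nevertheless, Theorem 4.3 gives the rate $O(1/t^2)$ when $a\ge1$. For $0\le a<1$, it gives the optimal rate

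$$\Phi(x(t))-\min\Phi=o\Big(\frac{(\ln\ln t)^{1-a}}{t^2}\Big).$$

The case $a=0$ improves [7, Theorem 3.3]. It also shows that the term $\frac c{t^2}x$ can destroy the rate $O(1/t^2)$, however small $c>0$ is.

## 6 Conclusion, perspective

Under the growth condition of Xu and Wen, we have characterized the Tikhonov parameters for which (1.3) retains its fast pointwise rate, and those for which it retains its integral estimate. In the limiting case, for regular nonincreasing $t^2\beta\varepsilon$, the optimal rate is governed by $t^2\beta\varepsilon\ln\ln t$. Three questions are not answered here:

- (i) Our lower bounds use infinite dimensional spaces. Is the factor $\ln\ln t$ needed in a fixed finite dimension?
- (ii) What replaces $\Theta$ in Theorem 4.3 when $t^2\beta\varepsilon$ is not assumed nonincreasing?
- (iii) Do the same thresholds hold for the algorithms of [7, 10]?
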